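# Beyond Joint Exploration: The Sample Cost of a Monitor in Tabular Mon-MDPs With Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a monitored Markov decision process (Mon-MDP), the agent sees a reward only when a second process, the monitor, shows it. Suppose the environment has $S$ states, $A$ actions and $K=SA$ state-action pairs, and the monitor has $M$ pairs. Existing guarantees for Mon-MDPs pay for all $KM$ combinations. Is this product necessary?

We answer the question for tabular discounted problems with resets and returns normalized to $[0,1]$. We give an exploration rule that ignores both rewards and monitor. After $\tilde O(K\min\{S,\log 2M\}/\varepsilon^2)$ episodes, its data yield an $\varepsilon$-optimal policy for any known monitor and known rewards chosen independently of those data. There is no lower-order term, and the horizon enters only through logarithms. The bound is tight up to logarithms when $M\ge16A^2$.

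We then let the rewards be unknown. We assume that the monitor is truthful, ignores reward values, and can be made to show each reachable reward with probability $p$ per episode. Up to logarithms, including $\log M$, the minimax number of episodes is $K/(p\varepsilon^2)$ if the monitor is known, and $K/(p\varepsilon^2)+KM/p+KM/\varepsilon^2$ if it is not. The lower bounds assume $\varepsilon$ and $p$ below absolute constants and an effective horizon at least logarithmic in $S$.

## 1 Introduction

Reinforcement learning (RL) usually assumes that every action is followed by a visible reward. In practice, rewards come from people and instruments that are not always available. Mon-MDPs [1] model this by coupling the environment with a monitor, which has its own states and actions and decides which rewards are seen.

Parisi, Kazemipour and Bowling [2] showed that optimism can fail in this setting. In their example, rewards stay hidden until the agent pays to press a button, and an optimistic agent never does. Their remedy is to separate exploration from reward maximization and steer toward the least-visited *joint* state-action pair of environment and monitor.

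Now replace the button with a panel of $k$ switches whose wiring is known. The joint space grows by a factor $2^k$, yet the environment is the same as before. It is natural to estimate the environment once and reuse the estimate in every monitor state. However, the resulting value function depends on the very samples used to evaluate it, at every monitor state and every time step. The usual protection is to learn each next-state distribution completely, which costs an extra factor $S$.

*How much experience does a monitor really cost, and does anything have to be lost by exploring without regard to it?*

We show that a known monitor costs at most its number of bits, while an unknown monitor costs its number of state-action pairs. In both cases, reward-independent exploration is minimax optimal up to logarithms. With $B=\min\{S,\log_2 2M\}$, the episode counts are as follows.

| What is unknown | Sufficient, up to logarithms | Necessary, up to constants |
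|---|---|---|
| Environment transitions | $KB/\varepsilon^2$ | $KB/\varepsilon^2$ |
| Also environment rewards | $\frac{K}{p\varepsilon^2}+KB\left(\frac1p+\frac1{\varepsilon^2}\right)$ | $\frac{K}{p\varepsilon^2}$ |
| Also the monitor | $\frac{K}{p\varepsilon^2}+KM\left(\frac1p+\frac1{\varepsilon^2}\right)$ | $\frac{K}{p\varepsilon^2}+KM\left(\frac1p+\frac1{\varepsilon^2}\right)$ |

All results concern the tabular discounted model with resets of Section 2. The last two rows assume $p$-observability (Definition 1), and the right column holds in the parameter ranges of Theorem 4. The first row also covers reward machines and ordinary Markov rewards.

## 2 Problem Formulation

The environment has $S$ states, $A$ actions, $K=SA$ pairs $z=(s,a)$, a fixed initial state $s_0$, and unknown next-state distributions $P_z$. The discount factor is $\gamma\in[1/2,1)$.

Interaction is divided into *episodes*. After each step, whose outcome is observed, the episode ends with probability $1-\gamma$ and the system is reset. An agent that can reset at will produces such episodes by tossing a coin. An episode lasts $1/(1-\gamma)$ steps on average.

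We write $\nu f$ and $\operatorname{Var}_\nu f$ for the mean and variance of $f$ under a distribution $\nu$. The notation $\tilde O$ hides powers of logarithms of $K$, $1/\varepsilon$, $1/p$, $1/\delta$ and $1/(1-\gamma)$. It hides logarithms of $M$ only when the monitor is unknown.

### 2.1 Monitored MDPs: When a Second Process Controls the Feedback

The monitor has states $q$, actions $u$, a fixed initial state, and $M$ pairs $(q,u)$. The agent sees $(s,q)$ and chooses $(a,u)$. Given the joint pair $y=(z,q,u)$, the following happen independently.

- The environment moves to $s'\sim P_z$.
- The monitor moves to $q'\sim P^{\mathrm M}(\cdot\mid y)$.
- An environment reward in $[0,1/2]$ is drawn from a law that depends on $z$, with mean $r^{\mathrm E}(z)$.
- A monitor reward in $[0,1/2]$ is drawn from a law that depends on $(q,u)$, with mean $r^{\mathrm M}(q,u)$. It is always observed.
- The environment reward is revealed with probability $\omega(q,u)$, and hidden otherwise.

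Thus the monitor is truthful, and its decision does not depend on the reward's value. It is *known* if the learner is given $P^{\mathrm M}$, $r^{\mathrm M}$ and $\omega$.

A policy may be randomized, and may use everything observed earlier in the episode except the values of environment rewards. Its value $V^\pi\in[0,1]$ is $1-\gamma$ times the expected total reward of an episode, hidden rewards included. It is $\varepsilon$-optimal if $V^\pi\ge V^*-\varepsilon$.

**Definition 1.** A Mon-MDP is *$p$-observable* if, for every reachable environment pair $z$, some policy sees the reward of $z$ during an episode with probability at least $p$.

This quantifies the ergodicity assumptions of [1, 2]. If each reward can be seen after at most $D$ steps in expectation without resets, Jensen's inequality allows $p=\gamma^D$.

Maximizing return and making a given reward visible are both instances of the following notion.

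**Definition 2.** A *task of size $M$* consists of a finite memory with states $q$, actions $u$, an initial state and $M$ pairs, together with known nonnegative numbers $c(y)$ and $\kappa(q'\mid y)$ satisfying
$$\sum_{q'}\kappa(q'\mid y)\le\min\{\gamma,\,1-c(y)\}.$$
At $y$, the task succeeds with probability $c(y)$, continues in memory state $q'$ with probability $\kappa(q'\mid y)$, and otherwise fails. The environment moves independently according to $P_z$. The value $V^\pi$ of a policy is its probability of success.

The choice $c=(1-\gamma)(r^{\mathrm E}+r^{\mathrm M})$ and $\kappa=\gamma P^{\mathrm M}$ gives the Mon-MDP objective.

### 2.2 Related Work

**Mon-MDPs.** The proof in [2] bounds the number of exploratory steps by a multiple of $KM$, given a navigation policy. Kazemipour et al. [3] give a finite-sample bound that is proportional to $KM$ and to the inverse of the smallest observation probability. They also find empirically that knowing the monitor helps. Their criterion counts suboptimal steps and allows rewards that are never observable, so it differs from ours.

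**Reward machines.** Sharing experience across the states of a known automaton goes back to Toro Icarte et al. [4], with regret bounds by Bourel et al. [5]. For horizon $H$ and $T$ steps, Lin and Zhang [6] obtain regret $\tilde O(\sqrt{HSAT}+H^2S^2A^{3/2}+H\sqrt T)$. This is logarithmic in the size of the machine, but it includes a term quadratic in $S$ and needs the machine while exploring. Their method for exploring without it covers arbitrary non-Markovian rewards and scales as $S^5A^3$.

**Exploration without rewards.** Preparing for all Markov rewards takes order $S^2A/\varepsilon^2$ episodes after normalization [7, 8]. Preparing for a short list can be cheaper [9]. In unnormalized finite-horizon units, Li et al. [10] reach the leading term $SAH^3/\varepsilon^2$, and Ridel and Cohen [11] reduce the remainder to $S^2AH^4/\varepsilon$. For a given list of $n$ rewards, Chen and Zhang [12] obtain $\tilde O(SAH^3\log n/\varepsilon^2)$ with no remainder, and a lower bound with the factor $\min\{S,\log n\}$. The bounds in [10–12] concern Markov rewards and retain a factor $H$ after normalization.

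**Simulators.** When any pair can be sampled at will, the optimal rate for one discounted MDP is known at all accuracies [13–15]. See [16] for model-free methods. Our learner has no simulator.

The method of the next section (1) explores without knowing the objective, (2) pays at most logarithmically for a known monitor, and (3) has no lower-order term.

## 3 Exploring Once With Tested Batches

Fix $N\ge3$ and $\delta\in(0,1)$. Let $H=2^h$ be the smallest power of two that is at least $(\ln N)/(1-\gamma)$, and put
$$\Lambda=1+\lfloor\log_2 NH\rfloor,\qquad L=\lceil 8\ln(2KNH/\delta)\rceil .$$
Then $\gamma^H\le1/N$ and $h+1\le\Lambda\le L/5$.

Each pair $z$ has a *level* $\ell_z$, an *index* $j_z$ and a *meter* $g_z$, all initially zero. Its batch size and bonus are
$$m_z=2^{\ell_z},\qquad b_z=400L\,2^{j_z}/m_z .$$
For each $\ell\ge1$, a *shelf* $(z,\ell)$ has room for $L$ batches of $2^\ell$ next states, filled in order. We designate in advance $\Lambda$ *working* batches, $\Lambda$ *test* batches and $h+1$ *planning* batches, each group numbered from zero. At level zero, every batch is a fixed dummy state. Let $\hat P_z$ and $\tilde P_z$ be the empirical laws of the working and test batches numbered $j_z$ on shelf $(z,\ell_z)$.

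> **Algorithm 1: Exploration With Tested Batches.** Repeat for $N$ rounds:
>
> 1. Solve $V(s)=\max_a\min\{1,\ b_{(s,a)}+\gamma\hat P_{(s,a)}V\}$.
> 2. Scan the pairs in a fixed order. At the first $z$ with $|\hat P_zV-\tilde P_zV|>\frac15\operatorname{Var}_{\tilde P_z}V+\frac14b_z$, increase $j_z$ by one and return to line 1. This is a *rejection*.
> 3. Run the greedy policy of line 1 for two independent episodes, each cut at $H$ steps. Call them the *scout* and the *collector*.
> 4. For each $z$, add $\min\{1,n_z/m_z\}$ to $g_z$, where $n_z$ counts the scout's visits. Put the outcomes of the collector's visits to $z$, up to the first $m_z$, on shelf $(z,\ell_z+1)$. Discard any overflow.
> 5. For each $z$ with $g_z\ge9L$, abort if that shelf is not full. Otherwise increase $\ell_z$ by one and reset $j_z$ and $g_z$ to zero. This is a *promotion*.

Scouts determine the sample sizes and collectors supply the samples. As a result, a stored sample can influence the policies only through lines 1 and 2, and planning batches never influence them.

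A rejection requires $b_z<4$, so $j_z\le\ell_z$ always. A promotion from level $\ell$ requires at least $2^{\ell+1}$ scout visits, so $\ell_z<\Lambda$. Hence the algorithm is well defined and computes at most $K\Lambda^2$ distinct vectors $V$.

**Theorem 1.** *Run Algorithm 1 for $N$ rounds, that is, $2N$ episodes. Take any list of tasks of total size $M$, chosen independently of the data, and let $B=\min\{S,\log_22M\}$. Give each task an accuracy $\varepsilon\in(0,1/2]$. With probability at least $1-\delta$, Algorithm 2 below returns for each task a policy with*
$$V^\pi\ \ge\ (1-\varepsilon)V^*-\frac{C\,KB\,L^6}{\varepsilon N},$$
*where $C$ is an absolute constant. In particular, $\tilde O(KB/\varepsilon^2)$ episodes suffice for $\varepsilon$-optimality.*

We first show that the data cover the environment, and then show how to plan with them. Both parts use two elementary lemmas.

Let $f$ take values in $[0,1]$, and let $\hat\nu$ be the empirical law of a batch of size $m$ from $\nu$. For $\eta\in(0,1]$ and $x\ge1$, call the batch *$(\eta,x)$-accurate on $f$* if
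$$|\hat\nu f-\nu f|\le\xi\quad\text{and}\quad|\operatorname{Var}_{\hat\nu}f-\operatorname{Var}_\nu f|\le2\xi,\qquad\text{where }\ \xi=\eta\operatorname{Var}_\nu f+\frac{x}{\eta m}.$$
A dummy batch is always accurate, since then $\xi\ge1$.

**Lemma 1.** *For fixed $f$, a batch of independent draws is $(\eta,x)$-accurate on $f$ with probability at least $1-4e^{-x}$.*

*Proof.* The inequality $e^t\le1+t+t^2$ on $[-1,1]$ gives $\nu e^{\pm\eta(f-\nu f)}\le e^{\eta^2\operatorname{Var}_\nu f}$. Chernoff's bound then yields $|\hat\nu f-\nu f|\le\xi$, except with probability $2e^{-x}$. The same bound applies to $g=(f-\nu f)^2$, whose variance is at most $\nu g=\operatorname{Var}_\nu f$. Finally, $\operatorname{Var}_{\hat\nu}f=\hat\nu g-(\hat\nu f-\nu f)^2$, and the last square is at most $|\hat\nu f-\nu f|$. ∎

**Lemma 2.** *Let $U_t\in[0,1]$ and $\beta_t\ge0$ be adapted processes with $U_0$ deterministic, and let $\lambda\in[0,1/4]$. Suppose that for $t<H$,*
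$$U_t\le\mathbb E_tU_{t+1}+\lambda\operatorname{Var}_tU_{t+1}+\beta_t .$$
*Then $U_0\le(1+2\lambda)\,\mathbb EU_H+4\,\mathbb E\min\{1,\sum_{t<H}\beta_t\}$.*

*Proof.* The function $\psi(v)=v+2\lambda v^2$ is increasing with slope at most 2 on $[0,1]$. Therefore
$$\psi(U_t)\le\psi(\mathbb E_tU_{t+1})+2\lambda\operatorname{Var}_tU_{t+1}+2\beta_t=\mathbb E_t\psi(U_{t+1})+2\beta_t .$$
Let $\tau$ be the first $t<H$ with $\beta_0+\dots+\beta_t\ge1$, or $H$ if there is none. Optional stopping gives $U_0\le\mathbb E\psi(U_\tau)+2\mathbb E\sum_{t<\tau}\beta_t$. Moreover, $\psi(U_\tau)\le(1+2\lambda)U_H+2\cdot\mathbb 1\{\tau<H\}$. Both $\mathbb 1\{\tau<H\}$ and $\sum_{t<\tau}\beta_t$ are at most $\min\{1,\sum_{t<H}\beta_t\}$. ∎

**Definition 3.** The *coverage error* of batch sizes $m=(m_z)$ is
$$\operatorname{err}(m)=\sup_\pi\ \mathbb E^\pi\min\Big\{1,\sum_t\frac1{m_{z_t}}\Big\},$$
where the sum runs over one episode and $\pi$ ranges over all history-dependent randomized policies of the environment.

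For the analysis, draw in advance an infinite i.i.d. sequence from $P_z$ for each shelf $(z,\ell)$. The shelf's batches are the first blocks of this sequence. A collector reads the outcomes described in line 4 from the next unread entries, and all other transitions use independent randomness.

The *ideal run* never aborts and simply uses these pre-drawn batches. It agrees with Algorithm 1 unless the latter aborts. Its levels and policies depend only on the scouts' randomness and on the working and test batches. Thus **its planning batches are independent of its final batch sizes**.

**Theorem 2.** *With probability at least $1-\delta/2$, Algorithm 1 does not abort and its final batch sizes satisfy $\operatorname{err}(m)\le10^5KL^3/N$.*

*Proof.* We work with the ideal run.

**Step 1: shelves fill in time.** Fix $(z,\ell)$. In a round where $\ell_z=\ell$, let $X$ and $X'$ be the values of $\min\{1,\text{visits to }z/m_z\}$ for the scout and the collector. In other rounds, set both to zero. Unread entries of next-level shelves are independent of the past. So $X$ and $X'$ are conditionally independent with a common mean $\mu$, and by convexity
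$$\mathbb E[e^{X/3-X'}\mid\text{past}]\le(1+0.4\mu)(1-0.6\mu)\le1.$$
By the maximal inequality for nonnegative supermartingales, $\sum X'\ge\frac13\sum X-L$ at all times, except with probability $e^{-L}$. At promotion this gives $\sum X'\ge2L$. Thus $2Lm_z$ outcomes have been collected, which fills the shelf. The probability of aborting is at most $K\Lambda e^{-L}$.

**Step 2: tests are reliable.** Fix a test batch, and consider the modified run in which every test using it passes. That run is independent of the batch. It agrees with the ideal run until the batch causes a rejection, after which the batch is never used again. So every $V$ on which the batch is used lies in a list of at most $K\Lambda^2$ vectors independent of it.

There are at most $K\Lambda^2$ test batches. By Lemma 1, except with probability $4K^2\Lambda^4e^{-L}$, each is $(1/50,L)$-accurate whenever it is used.

Assume this event, and write $\sigma_z^2=\operatorname{Var}_{P_z}V$. The accuracy radius is $\xi\le\sigma_z^2/50+b_z/8$. Replacing $\tilde P_z$ by $P_z$ changes the two sides of the test by at most $7\xi/5$ in total. A passed test therefore implies
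$$|\hat P_zV-P_zV|\le\sigma_z^2/4+b_z/2,\tag{1}$$
and a rejection implies
$$|\hat P_zV-P_zV|>\sigma_z^2/6+30\,wL/m_z,\tag{2}$$
where $w=2^{j_z}$, taken before the increment, is the rejection's *weight*.

**Step 3: one rejection is unlikely.** Fix all levels and indices, and all working batches other than the current one at $z$. For $v\in[0,1]$, let $V^v$ solve the equation in line 1 with the term $\min\{1,b_z+\gamma\hat P_zV\}$ replaced by the constant $v$.

The vector $V^v$ does not depend on the batch at $z$. By uniqueness of fixed points, $V=V^v$ for some $v$. Also,
$$\|V^v-V^{v'}\|_\infty\le\max\{|v-v'|,\ \gamma\|V^v-V^{v'}\|_\infty\},$$
so $V^v$ is 1-Lipschitz in $v$.

Round $v$ to a multiple of $1/m_z$. This changes the left side of (2) by at most $2/m_z$ and the variance by at most $1/m_z$. Hence (2) implies that the batch is not $(1/6,4wL)$-accurate on one of $m_z+1$ fixed vectors. This has probability at most
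$$4(m_z+1)e^{-4wL}\le e^{-3wL}.$$

**Step 4: the total weight of rejections is small.** A *transcript* is the ordered list of promotions and rejections, each labeled by its pair. It determines all levels and indices at every point.

Fix a transcript whose rejections have weights $w_1,\dots,w_k$. Let $F_i$ be the event that (2) holds for the pair and configuration of its $i$th rejection. This event depends only on the working batches that are current in that configuration.

The batch discarded at the first rejection is never current again, so $F_2,\dots,F_k$ do not depend on it. Condition on all other batches and apply Step 3 to obtain
$$\Pr(F_1\cap\dots\cap F_k)\le e^{-3w_1L}\Pr(F_2\cap\dots\cap F_k).$$
Repeating the argument gives the bound $e^{-3LW}$, where $W=\sum_iw_i$.

If $W\ge K\Lambda$, the transcript has at most $2W$ entries. There are at most $(2K+1)^{2W}\le e^{2LW}$ such transcripts. Summing over $W$ shows that the total rejection weight is below $K\Lambda$, except with a further probability $2e^{-L}$.

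The last value of $2^{j_z}$ at a given level equals one plus the weights rejected at that level. The sum of these last values over all pairs and levels is therefore at most $2K\Lambda$.

**Step 5: $V$ bounds the coverage error.** At line 3, inequality (1) holds for all pairs. Let $\chi(v)=v-v^2/4$, which is concave with slope in $[1/2,1]$ on $[0,1]$. If $V(s)<1$, then for every $z=(s,a)$,
$$V(s)\ge b_z/2+\gamma\,(P_zV-\sigma_z^2/4).$$
The bracket is nonnegative, because $\sigma_z^2\le P_zV$. It follows that
$$\chi(V(s))\ge b_z/4+\gamma\big(\chi(P_zV)-\sigma_z^2/4\big)=b_z/4+\gamma P_z\chi(V).$$
If $V(s)=1$, then $4\chi(V(s))\ge1$. By induction on the number of steps, $4\chi(V(s))$ bounds $\mathbb E\min\{1,\sum_tb_{z_t}\}$ for every policy started at $s$. Since $b_z\ge1/m_z$ and batch sizes only grow, the final sizes satisfy
$$\operatorname{err}(m)\le4V(s_0)\quad\text{in every round.}\tag{3}$$

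**Step 6: $V(s_0)$ is small on average.** Let $Y=\min\{1,\sum_tb_{z_t}\}$ along the scout. Put $U_t=V(s_t)$ while the episode runs and $U_t=0$ afterward. While it runs, $\mathbb E_tU_{t+1}=\gamma P_{z_t}V$ and $\operatorname{Var}_tU_{t+1}\ge\gamma\sigma_{z_t}^2$. By (1) and greediness, Lemma 2 applies with $\lambda=1/4$ and $\beta_t=3b_{z_t}/2$. It gives
$$V(s_0)\le\frac{3}{2N}+6\,\mathbb E[Y\mid\text{past}].\tag{4}$$

In each round, $Y\le400L\sum_z2^{j_z}\min\{1,n_z/m_z\}$. A meter accumulates at most $10L$ per level. By Step 4, the sum of $Y$ over all rounds is at most
$$400L\cdot10L\cdot2K\Lambda\le1600KL^3.$$
A variable $Y\in[0,1]$ with mean $\mu$ satisfies $\mathbb Ee^{\mu/2-Y}\le1$. So, except with probability $e^{-L}$, we have $\sum\mathbb E[Y\mid\text{past}]\le2\sum Y+2L$. Summing (3) and (4) over the rounds gives $N\operatorname{err}(m)\le10^5KL^3$.

The exceptional probabilities total at most $(K\Lambda+4K^2\Lambda^4+3)e^{-L}\le\delta/2$. ∎

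### 3.1 Midpoint Planning: From Values to Policies

Step 3 worked because a batch entered the Bellman equation through one number. With a monitor it enters through $M$ numbers, and the same argument would cost a factor $M$. Using a fresh batch at every time step would instead cost a factor $H$.

We avoid both costs by using the fact that *values* can be estimated with one batch, however often it is reused. We estimate the value halfway through the horizon, then halfway through each half, and so on. All intervals of equal length share a batch, so $h+1$ batches suffice.

Fix a task. For a vector $W$ on joint states with entries in $[0,1]$, and a joint pair $y=(z,q,u)$, define
$$f_{y,W}(s')=c(y)+\sum_{q'}\kappa(q'\mid y)\,W(s',q')\in[0,1].$$
Set $\Delta=\varepsilon/(4h+4)$, $x=3LB$ and $\beta=4x/\Delta$. For $0\le k\le2h+2$, let
$$\Phi_k(\nu,y,W)=\min\big\{1,\ \nu f_{y,W}+k\Delta\operatorname{Var}_\nu f_{y,W}+k\beta/m_z\big\}.$$
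Let $\bar P^i_z$ be the empirical law of planning batch $i$ on the final shelf of $z$. Define
$$(T_kW)(s,q)=\max_{a,u}\Phi_k(P_z,y,W),\qquad(\bar T_iW)(s,q)=\max_{a,u}\Phi_{2i+1}(\bar P_z^i,y,W).$$

The operator $T_0$ is the task's Bellman operator, and $T_k$ increases with $k$. All these operators are monotone in $W$. Indeed, the derivative of $\nu f+\lambda\operatorname{Var}_\nu f$ in $f(s')$ is $\nu(s')(1+2\lambda(f(s')-\nu f))$, which is nonnegative for $\lambda\le1/2$.

> **Algorithm 2: Midpoint Planning.**
>
> 1. Set $W_0=0$.
> 2. For $i=0,\dots,h-1$, let $d=H/2^{i+1}$. For each multiple $n<H$ of $2d$, including zero, set $W_{n+d}=(\bar T_i)^dW_n$.
> 3. For $0\le n<H$, let the decision rule $\pi_n$ attain the maximum in $\bar T_hW_n$.
> 4. Return the policy that uses $\pi_{H-1},\dots,\pi_0$ in this order and then acts arbitrarily.

*Proof of Theorem 1.* Work with the ideal run, and condition on its final batch sizes and on the tasks.

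**Step 1: each batch faces few functions.** For $i<h$ and $d=H/2^{i+1}$, let $\mathcal G_i$ consist of the vectors $T_{2i}^tW_n$ and $T_{2i+2}^tW_n$, where $0\le t<d$ and $n<H$ is a multiple of $2d$. Let $\mathcal G_h=\{W_0,\dots,W_{H-1}\}$. Each $\mathcal G_i$ has at most $H$ elements and depends only on planning batches numbered below $i$.

We claim that, except with probability $\delta/2$, batch $i$ at $z$ is $(\Delta/2,x)$-accurate on $f_{y,G}$ for all tasks, all $i$, all $y=(z,q,u)$ and all $G\in\mathcal G_i$.

If $B=\log_22M$, Lemma 1 bounds the failure probability by $4KMH(h+1)e^{-x}\le\delta/2$.

If $B=S$, apply Lemma 1 with $x-2$ to the $(m_z+1)^S\le e^{LS}$ functions whose values are multiples of $1/m_z$. The failure probability is at most $4K(h+1)e^{-L}\le\delta/2$. Rounding a function to this grid changes any mean or variance by at most $1/(2m_z)$. So every planning batch is then $(\Delta/2,x)$-accurate on every function, which proves the claim.

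Under this accuracy, replacing $P_z$ by $\bar P^i_z$ changes the second argument of the minimum in $\Phi_{2i+1}$ by at most
$$2\xi=\Delta\operatorname{Var}_{P_z}f_{y,G}+\beta/m_z.$$
Consequently, for $G\in\mathcal G_i$,
$$\Phi_{2i}(P_z,y,G)\le\Phi_{2i+1}(\bar P^i_z,y,G)\le\Phi_{2i+2}(P_z,y,G).\tag{5}$$

**Step 2: midpoints are bracketed.** Take $i$, $d$ and $n$ as in line 2. Suppose $\bar T_i^tW_n\ge T_{2i}^tW_n$ for some $t<d$. Monotonicity and (5) give
$$\bar T_i^{t+1}W_n\ge\bar T_iT_{2i}^tW_n\ge T_{2i}^{t+1}W_n.$$
The upper bound follows in the same way, so
$$T_{2i}^dW_n\le W_{n+d}\le T_{2i+2}^dW_n.\tag{6}$$
This step never requires a batch to be accurate on its own iterates.

**Step 3: the policy attains the estimates.** Let $E_n$ be the monotone operator obtained from $T_{2h+2}$ by using the action of $\pi_n$ in place of the maximum. Write $E_{[n,n')}=E_{n'-1}\circ\dots\circ E_n$. We show by downward induction on $i$ that, for $D=H/2^i$ and every multiple $n<H$ of $D$,
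$$E_{[n,n+D)}W_n\ge T_{2i}^DW_n.\tag{7}$$

For $i=h$, inequality (5) gives $E_nW_n\ge\bar T_hW_n\ge T_{2h}W_n$.

For $i<h$, put $d=D/2$. The induction hypothesis and the upper bound in (6) give
$$E_{[n,n+d)}W_n\ge T_{2i+2}^dW_n\ge W_{n+d}.$$
Apply $E_{[n+d,n+2d)}$ to both ends. Using the induction hypothesis again, and then the lower bound in (6), we get
$$E_{[n,n+2d)}W_n\ge T_{2i+2}^dW_{n+d}\ge T_{2i}^{2d}W_n .$$
This proves (7). For $i=0$, it shows that $E_{[0,H)}0$ is at least $V^*-\gamma^H$ at the initial state.

**Step 4: the bonuses are small.** Run the returned policy in the task. Let $U_t=(E_{[0,H-t)}0)(s_t,q_t)$ while the task continues, $U_t=1$ after success, and $U_t=0$ after failure. Then $\mathbb EU_H\le V^\pi$.

While the task continues, the conditional mean of $U_{t+1}$ given the past and the next environment state $s'$ is $f_{y_t,W}(s')$, where $W=E_{[0,H-t-1)}0$. Hence
$$\mathbb E_tU_{t+1}=P_{z_t}f_{y_t,W},\qquad\operatorname{Var}_tU_{t+1}\ge\operatorname{Var}_{P_{z_t}}f_{y_t,W}.$$
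Lemma 2 applies with $\lambda=\varepsilon/2$ and $\beta_t=(2h+2)\beta/m_{z_t}$, taking $\beta_t=0$ once the task has ended.

An environment policy can simulate the task's memory, and the task continues with probability at most $\gamma$ at each step. The task's trajectory can therefore be realized as a prefix of an episode of an environment policy. Since $1\le(2h+2)\beta\le4BL^3/\varepsilon$, we obtain
$$V^*-\frac1N\le(1+\varepsilon)V^\pi+\frac{16BL^3}{\varepsilon}\operatorname{err}(m).$$
Theorem 2 and $V^\pi\le V^*$ complete the proof. ∎

**Corollary 1.** *In an ordinary discounted MDP with resets, $\tilde O\big(SA/((1-\gamma)^3\varepsilon_0^2)\big)$ expected steps of reward-independent exploration suffice for unnormalized accuracy $\varepsilon_0$, with probability $1-\delta$. This holds for any reward in $[0,1]$ that is chosen independently of the data and supplied afterward, and for all $\varepsilon_0\le1/(2(1-\gamma))$.*

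*Proof.* Take $M=1$ and $\varepsilon=(1-\gamma)\varepsilon_0$ in Theorem 1. ∎

This matches the optimal rate for a learner that has a simulator and knows the reward in advance [13, 15].

### 3.2 Unknown Rewards: Planning What to Observe

Parisi et al. [2] suggested that an agent could plan which rewards to observe. Theorem 1 makes this affordable, because it finds a policy of value $\Omega(V^*)$ from only $\tilde O(KB/V^*)$ episodes.

**Theorem 3.** *Consider a $p$-observable Mon-MDP with $p$ given, and let $\varepsilon\le1/2$. An $\varepsilon$-optimal policy can be found with probability $1-\delta$ from*
$$\tilde O\left(\frac K{p\varepsilon^2}+KR\Big(\frac1p+\frac1{\varepsilon^2}\Big)\right)$$
*episodes, where $R=\min\{S,\log_22M\}$ if the monitor is known and $R=M$ otherwise. No action taken during learning depends on the value of an environment reward.*

*Proof.* **Known monitor.** Run Algorithm 1 on the environment, with arbitrary monitor actions and confidence $\delta/2$. For each $z^\circ$, define a task by
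$$c(y)=\omega(q,u)\,\mathbb 1\{z=z^\circ\},\qquad\kappa(\cdot\mid y)=(1-c(y))\,\gamma P^{\mathrm M}(\cdot\mid y).$$
Its value is the probability of seeing the reward of $z^\circ$ in an episode. With accuracy $1/2$ and $N=\tilde O(KB/p)$, Theorem 1 gives a policy $\pi_{z^\circ}$ of value at least $p/8$ for every reachable $z^\circ$.

Let $n=\lceil2\varepsilon^{-2}\ln(8K/\delta)\rceil$, and run each $\pi_z$ for $\lceil16n/p\rceil$ episodes. Let $\hat r(z)$ be the average of the first $n$ rewards of $z$ revealed in these episodes, or zero if there are fewer. By the Chernoff and Hoeffding bounds, except with probability $\delta/2$, every reachable pair receives $n$ observations and $|\hat r(z)-r^{\mathrm E}(z)|\le\varepsilon/4$.

Revelation does not depend on reward values, so these $n$ rewards can be regarded as drawn before the interaction. On the event above, $\hat r$ thus equals a vector that is independent of the exploration data.

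Now plan for the task with $c=(1-\gamma)(\hat r+r^{\mathrm M})$ and $\kappa=\gamma P^{\mathrm M}$. With $N=\tilde O(KB/\varepsilon^2)$, the result is $\varepsilon/2$-optimal for this task, and hence $\varepsilon$-optimal in the Mon-MDP. We take the larger of the two values of $N$. Using $K+1$ tasks increases $B$ by at most $\log_2(K+1)$.

**Unknown monitor.** Treat the whole system as the environment, and append two bits to its state, both initially zero. The first records whether the previous reward was revealed. The second, $\zeta$, is a coin whose bias is twice the previous observed monitor reward. This gives an observed MDP with $4KM$ pairs.

To observe $z^\circ$, use a task of size two that remembers whether the previous environment pair was $z^\circ$. It succeeds when that is so and the first bit is one, and otherwise continues with probability $\gamma$. To maximize return, use the task of size one with $c=(1-\gamma)(\gamma\hat r(z)+\zeta/2)$ and $\kappa=\gamma$.

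In both cases the task's value is exactly $\gamma\ge1/2$ times the desired value. The preceding argument applies with $4KM$ pairs in Algorithm 1, and only $K$ environment rewards have to be estimated. ∎

If environment rewards are known to be deterministic, one observation per pair suffices. The term $K/(p\varepsilon^2)$ then disappears.

### 3.3 Exploration and Planning: A Summary

Algorithm 1 decides how many samples each environment pair needs, and keeps the planning samples independent of that decision. Algorithm 2 reuses those samples across all monitor states and time steps. The size of a known monitor enters only through one union bound.

**Related Work.** Several ingredients come from earlier work. Bonuses of order $1/m$ are used by Ménard et al. [17], and monotone variance bonuses by Zhang, Ji and Du [18]. Lemma 2 is a form of the total-variance argument of [13], and the coverage error is a truncated version of the design criterion in [10, 11].

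In the proof of Theorem 2, Step 2 follows work on holdout reuse [19], and Step 3 is the leave-one-out argument of Agarwal, Kakade and Yang [14]. Step 4 draws on the union bound over update schedules of Zhang et al. [20], and on the resampling of violated events by Moser and Tardos [21].

Our contribution lies in the separation of scouts from collectors, the rejection argument that this separation makes possible, and the midpoint planner.

## 4 Lower Bounds

A learner *succeeds* on a class if, within a fixed budget of $N$ episodes, it returns an $\varepsilon$-optimal policy with probability at least $3/4$ on every instance. The classes below contain the Mon-MDPs of sizes at most $S$, $A$ and $M$.

**Theorem 4.** *Let $S\ge4$, $A\ge2$ and $\varepsilon\le1/256$.*

*(a) If $M\ge16A^2$, success requires $N=\Omega(KB/\varepsilon^2)$, even when the monitor and all rewards are known before exploration.*

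*(b) Let $M\ge3$, $p\le1/2$ and $1/(1-\gamma)\ge4\log_2(S+1)$. Success on $p$-observable Mon-MDPs requires $N=\Omega(K/(p\varepsilon^2))$ when the monitor is known. When it is unknown, success requires*
$$N=\Omega\Big(\frac K{p\varepsilon^2}+\frac{KM}p+\frac{KM}{\varepsilon^2}\Big).$$

Part (a) adapts the hidden-sign construction of [7]. Part (b) uses the averaging argument of [22] on a tree, as in [23].

*Proof of (a).* Put
$$d=\min\{\lfloor S/4\rfloor,\ \lfloor\log_4(M/(2A))\rfloor\},\qquad n=S-2d-1,\qquad\alpha=128\varepsilon.$$
Then $d\ge B/8$ and $n\ge S/4$.

The environment moves from $s_0$ to one of $n$ sources, chosen uniformly. From source $i$, action $a$ leads to the absorbing state $(j,\pm)$, for $1\le j\le d$, with probability $(1\pm\alpha\theta_{iaj})/(2d)$. The signs $\theta_{iaj}\in\{\pm1\}$ are unknown. Environment rewards are zero.

On the first step, the monitor moves to a state naming a uniformly random action $a$. On the second, it stores the monitor action $u\in\{\pm1\}^d$ if the agent plays $a$, and otherwise enters BAD. On the third, it enters GOOD if the environment is at $(j,u_j)$, and otherwise enters BAD. Both GOOD and BAD are absorbing. GOOD pays $1/2$ per step, and all other states pay zero. The monitor has $(A+2^d+3)2^d\le2A4^d\le M$ pairs.

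A policy defines a possibly random guess $u$ for each $(i,a)$. If its expected fraction of wrong signs is $\phi$, it loses at least $\gamma^3\alpha\phi/2\ge8\varepsilon\phi$. So an $\varepsilon$-optimal policy has $\phi\le1/8$, and a successful learner has $\mathbb E\phi\le3/8$.

Take $\theta$ uniform. Flipping one sign changes one next-state distribution, with KL divergence at most $3\alpha^2/d$. Each episode samples at most one source pair. By the chain rule, the divergence between the two laws of the data, averaged over $\theta$ and the flipped sign, is at most $3N\alpha^2/(nAd)$. The two-point testing bound and the inequalities of Pinsker and Jensen give
$$\mathbb E\phi\ge\frac12\left(1-\sqrt{\frac{3N\alpha^2}{2nAd}}\right).$$
Therefore $N\ge nAd/(24\alpha^2)$. ∎

*Proof of (b).* Let $n=2^k$ be the largest power of two with $2n-1\le S$. The environment is a deterministic binary tree with $n$ leaves, started at the root. At an internal node, one action moves left and the others move right. At a leaf, one action returns to the root and the others stay. Call the staying pairs *arms*. There are $n(A-1)\ge\max\{2,K/8\}$ arms, and $\gamma^{2k+2}\ge1/2$. Rewards not specified below are zero. Put $\alpha=24\varepsilon$.

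We use the following fact twice. Suppose there are $J\ge2$ coins, all fair except an unknown one with bias $(1+\alpha)/2$. Suppose a procedure identifies that coin with probability $3/4$, and makes $T$ tosses in expectation when all coins are fair. One toss contributes divergence at most $\alpha^2$. Comparing with the all-fair law by Pinsker's inequality, and averaging over the special coin, gives
$$\frac34\le\frac1J+\sqrt{\frac{T\alpha^2}{2J}},\qquad\text{so}\qquad T\ge\frac J{8\alpha^2}.\tag{8}$$

**Paying for observations.** Each arm pays $1/2$ times the outcome of its own coin. The known monitor starts in a revealing state ON and stays there during the descent. On the step into a leaf it stays ON with probability $2p$, and otherwise enters an absorbing, non-revealing state OFF. After any step taken at a leaf it enters OFF.

This instance is $p$-observable, and the learner sees at most $2pN$ tosses in expectation. Let $o_\pi(z)$ be $(1-\gamma)\gamma^{-k}$ times the expected number of visits to arm $z$ in an episode. These numbers sum to at most one and do not depend on the special arm $z^*$.

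The loss of $\pi$ is at least $\alpha(1-o_\pi(z^*))/8$. So an $\varepsilon$-optimal policy has $o_\pi(z^*)\ge2/3$ and identifies $z^*$. By (8), $N=\Omega(K/(p\varepsilon^2))$.

**Learning the monitor's payoffs.** Now use a monitor with three states and $\lfloor M/3\rfloor$ actions. It waits until the first step taken at a leaf. At that step there are $J=nA\lfloor M/3\rfloor$ possible choices of leaf, environment action and monitor action.

Each choice tosses its own coin, which sends the monitor to GOOD or BAD as in part (a). All rewards are revealed, so the instance is $p$-observable. Missing the special choice loses $\gamma^{k+1}\alpha/4\ge\alpha/8$, so an $\varepsilon$-optimal policy makes that choice with probability at least $2/3$. Each episode contains at most one toss, and (8) gives $N=\Omega(KM/\varepsilon^2)$.

**Finding out how to observe.** Keep the same $J$ choices. One unknown choice sends the monitor to an absorbing, revealing state ON with probability $2p$. In every other case it goes to OFF. The waiting state does not reveal. One of two fixed arms pays $1/2$, and the learner is not told which.

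After making the right choice, the agent can take any environment pair by time $2k+2$. So the instance is $p$-observable.

Let the right choice and the paying arm be independent and uniform. Couple the interaction with one in which ON never occurs. The two differ with probability at most $2pN/J$, and the latter carries no information about the paying arm.

For a fixed monitor, a policy's values under the two reward functions sum to at most $V^*=\gamma^k/2$, and $V^*\ge1/4$. Hence no policy is $\varepsilon$-optimal for both. The probability of success is at most $1/2+2pN/J$, which gives $N=\Omega(KM/p)$.

All three bounds apply when the monitor is unknown, and their maximum is at least a third of their sum. ∎

## 5 Discussion

We determined, up to logarithms, how many episodes are needed to solve a $p$-observable tabular Mon-MDP with resets, in the ranges of Theorem 4. The product $KM$ is unavoidable when the monitor has to be learned. When the monitor is known, its size contributes at most a factor $\min\{S,\log_22M\}$, and that factor is necessary for learning the transitions.

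**Advantages.** First, the results support the separation of exploration from exploitation proposed in [2], since ignoring environment rewards while learning loses only logarithmic factors in the worst case. Second, the data remain useful if the monitor is later replaced by another known one, chosen independently of them. Third, the bounds hold at coarse accuracy, where lower-order terms would otherwise dominate.

**Limitations and Future Work.** First, we rely on resets, whereas the convergence theorem of [2] does not. We also measure the quality of the final policy, and do not count monitoring costs paid during learning.

Second, Theorem 3 needs a known lower bound $p$ for every reachable reward. It does not cover rewards that can never be seen, or monitors whose decisions depend on reward values. We do not know whether the factor $B$ in its term $KB/p$ is necessary.

Finally, only the number of samples is logarithmic in $M$. Planning still enumerates the monitor's states, and the constants and powers of $L$ have not been optimized.
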